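# The Worst-Case Efficiency of Message-Passing Equilibria in Resource Allocation

Claude

*Autonomous unpublished manuscript*

Moallemi and Van Roy showed that, in the absence of ties, the allocation induced by a message-passing equilibrium cannot be improved by transfers involving at most one cycle. This local property does not bound the distance to the optimum. We replace it with a necessary and sufficient condition and derive global guarantees with best possible constants. Suppose that utilities are nonnegative and that each activity uses at most $k\ge2$ resources. The worst-case ratio of the optimal utility to that of an allocation supported by an equilibrium is exactly $1+(k-1)\theta$ when returns to scale are at most $\theta\ge1$, and exactly $k-1$ when utilities are concave. We also determine the ratio for inelastic rate control, as a function of $k$ and the spread of the demands. In particular, an equilibrium can be suboptimal for strictly concave, nondifferentiable utilities, contrary to a published theorem.

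*Key words:* message-passing algorithms; min-sum algorithm; resource allocation; worst-case analysis; non-convex optimization

## 1. Introduction

Message-passing algorithms of the max-product type are exact on trees and often work well on graphs with cycles. The general guarantee for their fixed points is a local one: the solution cannot be improved by changing a set of variables that forms trees and single cycles (Weiss and Freeman, 2001; Wainwright et al., 2004).

Moallemi and Van Roy (2011) brought these methods to resource allocation, where messages act as nonlinear prices that differ across activities. Their main guarantee for general utilities, their Theorem 2, has the same local form. If every activity has a unique best response to a set of equilibrium messages, then no set of transfers with at most one cycle improves the resulting allocation. An allocation with this property can, however, be worse than the optimum by an arbitrary factor, even with two activities and three resources (Example 1).

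We determine how far from optimal an equilibrium can actually be. Our results concern *equilibrium allocations*: feasible allocations that solve the local problem of every activity and every resource under some equilibrium. Ties are permitted, and all allocations covered by the earlier theorem are included. Throughout, $k\ge2$ bounds the number of resources used by one activity. We make four contributions.

1. *We characterize equilibrium allocations.*

   For bounded utilities, they are exactly the allocations that admit no finite improvement when the system is unrolled into a tree (Theorem 1). This condition is strictly stronger than optimality against one cycle. It holds whenever the local decisions of the message-passing algorithm settle on a feasible allocation, whether or not the messages converge.

2. *We give a sharp global guarantee without concavity.*

   If utilities are nonnegative and have returns to scale at most $\theta\ge1$, every equilibrium allocation is within a factor $1+(k-1)\theta$ of the optimum (Theorem 2). The factor is best possible. It does not depend on the size of the system or on how many activities share a resource.

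3. *We settle the concave case.*

   For nonnegative concave utilities, the exact factor is $k-1$, and only activities with nondifferentiable utilities count towards $k$ (Theorem 3). Theorem 4 of Moallemi and Van Roy (2011) asserts global optimality for all Lipschitz, strictly concave utilities and concave Lipschitz messages. Example 2 shows that it needs a further hypothesis.

4. *We find the exact factor for inelastic rate control.*

   Suppose that demands on a common link differ by a factor of at most $\rho$. The exact factor is $k-1$ if $\rho=1$, is $2k-1$ if $1<\rho\le2$, and is $(k-1)\lceil\rho\rceil$ if $\rho>2$ (Theorem 4).

The necessity of the tree condition is essentially the unwrapping argument of Weiss and Freeman (2001). For the converse, we define messages as optimal values on subtrees, a device familiar from dynamic programming and from Aldous (2001). The closest earlier work on worst-case ratios is that of Vinyals et al. (2010), who convert local optimality into graph-dependent bounds for Markov random fields. Example 1 shows that optimality against one cycle cannot yield our bounds.

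Exact results are known for matchings, flows, and related linear programs in which each variable enters at most two constraints (Bayati et al., 2011; Gamarnik et al., 2012; Park and Shin, 2014). These works also prove convergence, which we do not address. The case $k=2$ of Theorem 3 extends the optimality of fixed points to arbitrary concave utilities. Sanghavi et al. (2009) exhibit suboptimal fixed points for independent sets, and our lower bounds use a similar mechanism. They, and Even and Halabi (2013), obtain stronger conclusions for certain packing problems when the undamped algorithm starts from zero. Ruozzi and Tatikonda (2013) obtain global optimality by reweighting the updates. We study all equilibria of the unmodified operator. Finally, $k-1$ is the limiting ratio of local search for weighted $k$-set packing (Arkin and Hassin, 1998), so the new cases of Theorem 4 are those with $\rho>1$.

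Section 2 states the problem, and Section 3 characterizes equilibrium allocations. Section 4 treats general and concave utilities, and Section 5 treats rate control. Proofs are in the appendices.

## 2. Problem Formulation

We use the model of Moallemi and Van Roy (2011). There are finite sets $\mathcal A$ of activities and $\mathcal R$ of resources. Activity $a$ uses the resources in $\mathcal R(a)\neq\emptyset$, and resource $r$ is used by the activities in $\mathcal A(r)\neq\emptyset$. The *dependency graph* is the bipartite graph with an edge $(a,r)$ for each $r\in\mathcal R(a)$. Resource $r$ has capacity $b_r>0$. Let
$$\mathcal X_a=\prod_{r\in\mathcal R(a)}[0,b_r],\qquad \mathcal Z_r=\Big\{\xi\in\mathbb R_+^{\mathcal A(r)}:\ \sum_a\xi_a\le b_r\Big\}.$$

An allocation $x$ assigns a quantity $x_{ar}$ to each edge. We write $x_a$ for the bundle of activity $a$ and $x_r$ for the division of resource $r$. The allocation is *feasible* if $x_r\in\mathcal Z_r$ for every $r$. Each activity has a bounded utility function $u_a:\mathcal X_a\to\mathbb R$. The system objective is $U(x)=\sum_a u_a(x_a)$, and $U^*$ is its supremum over feasible allocations.

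**Example 1. (Complementary Resources)** *Two activities share three resources of unit capacity. Their utilities are $u_1(y)=\min_r y_r$ and $u_2(y)=z\min_r y_r$, where $z>1$. Give everything to activity 1. An improvement must move some of each resource to activity 2, so it changes all six edges and involves more than one cycle. The allocation is therefore optimal against transfers with at most one cycle, although $U^*/U(x)=z$ is arbitrary.*

Theorem 3 and Lemma 3 below show that this is an equilibrium allocation precisely when $z\le2$.

## 3. Solution Concept

### 3.1 Message-Passing Equilibrium

A message set $V$ consists of bounded functions $V_{a\to r},V_{r\to a}:[0,b_r]\to\mathbb R$ for each edge. Define
$$
\begin{aligned}
(FV)_{a\to r}(s)&=\sup\Big\{u_a(y)+\sum_{r'\ne r}V_{r'\to a}(y_{r'}):\ y\in\mathcal X_a,\ y_r=s\Big\},\\
(FV)_{r\to a}(s)&=\sup\Big\{\sum_{a'\ne a}V_{a'\to r}(\xi_{a'}):\ \xi\in\mathcal Z_r,\ \xi_a=s\Big\}.
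\end{aligned}\tag{3.1}
$$
Let $HV$ be obtained by subtracting from each message of $FV$ its value at $0$. A *message-passing equilibrium* is a solution of $V=HV$. The *message-passing algorithm* with dampening factor $\gamma\in(0,1]$ is
$$V^{t+1}=(1-\gamma)V^t+\gamma HV^t.\tag{3.2}$$

**Definition 1. (Equilibrium Allocation)** A message set $V$ *supports* a feasible allocation $x$ if each $x_a$ solves
$$\max_{y\in\mathcal X_a}\ u_a(y)+\sum_r V_{r\to a}(y_r),\tag{3.3}$$
and each $x_r$ solves
$$\max_{\xi\in\mathcal Z_r}\ \sum_a V_{a\to r}(\xi_a).\tag{3.4}$$
An *equilibrium allocation* is one that some message-passing equilibrium supports.

Moallemi and Van Roy work with maxima in (3.1) and assume unique solutions to (3.3). Their setting is a special case.

**Lemma 1.** *Let $V$ be an equilibrium for which the suprema in (3.1) are attained. If each problem (3.3) has a unique solution, then these solutions form a feasible allocation that $V$ supports.*

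An equilibrium allocation need not exist when utilities are not concave. Like the earlier theorem, our results do not cover equilibria whose ties cannot be resolved consistently.

### 3.2 Equilibrium Allocations

Fix a feasible allocation $x$. The *centered* form of a message set is
$$m_{ar}=V_{a\to r}-V_{a\to r}(x_{ar}),\qquad n_{ar}=V_{r\to a}-V_{r\to a}(x_{ar}).$$
Define the monotone operators
$$
\begin{aligned}
(Pn)_{ar}(s)&=\sup\Big\{u_a(y)-u_a(x_a)+\sum_{r'\ne r}n_{ar'}(y_{r'}):\ y\in\mathcal X_a,\ y_r=s\Big\},\\
(Qm)_{ar}(s)&=\sup\Big\{\sum_{a'\ne a}m_{a'r}(\xi_{a'}):\ \xi\in\mathcal Z_r,\ \xi_a=s\Big\}.
\end{aligned}
$$

**Definition 2. (Certificate)** A *certificate* for $x$ is a family of bounded functions $m_{ar},n_{ar}$ on $[0,b_r]$ that vanish at $x_{ar}$ and satisfy, pointwise,
$$m\ge Pn,\qquad n\ge Qm,\qquad m+n\le0.$$

The *unrolled system* replaces each component of the dependency graph by its universal cover, the tree of non-backtracking walks from a fixed vertex. Each vertex of this tree is a copy of an activity or a resource. It has one edge for each edge of the original, and the same utility or capacity. We copy $x$ onto the unrolled system. A *finite reallocation* changes the quantities on finitely many edges while preserving feasibility. Its *gain* is the sum of the resulting changes in utility.

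**Theorem 1.** *For a feasible allocation $x$, the following are equivalent.*

*(i) $x$ is an equilibrium allocation.*

*(ii) In some run of (3.2), $V^t$ supports $x$ for all large $t$.*

*(iii) $x$ has a certificate.*

*(iv) No finite reallocation of the unrolled system has positive gain.*

*In this case, $x$ is supported by an equilibrium $V^*$ whose centered form is the least certificate. The messages of $V^*$ are concave if the utilities are concave, and Lipschitz if the utilities are Lipschitz.*

Together with Lemma 1, the following corollary recovers Theorem 2 of Moallemi and Van Roy (2011). Example 1 with $z>2$ shows that its converse fails.

**Corollary 1.** *Let $x$ be an equilibrium allocation and let $y$ be feasible. If each component of the set of edges on which they differ has at most one cycle, then $U(y)\le U(x)$.*

## 4. Optimality

### 4.1 General Utility Functions

We measure the sensitivity of an activity to a proportional cut in its bundle by
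$$\sigma_a(x)=\sup_{0<t\le1}\frac{u_a(x_a)-u_a((1-t)x_a)}{t}.$$
This is finite for every Lipschitz utility.

A nonnegative utility has *returns to scale at most* $\theta\ge1$ if $u_a(\lambda y)\ge\lambda^\theta u_a(y)$ for all $y\in\mathcal X_a$ and $\lambda\in[0,1]$. Examples include Cobb–Douglas functions whose nonnegative exponents sum to at most $\theta$, and polynomials of degree at most $\theta$ with nonnegative coefficients. Another is the sigmoid $s^\theta/(1+s^\theta)$ of the rate $s=\min_r y_r$.

**Theorem 2.** *Suppose that each activity uses at most $k\ge2$ resources. Every equilibrium allocation $x$ satisfies*
$$U^*-U(x)\le(k-1)\sum_a\sigma_a(x).$$
*If the utilities are nonnegative and have returns to scale at most $\theta\ge1$, then*
$$U^*\le\big(1+(k-1)\theta\big)\,U(x).$$
*For every $k$ and $\theta$, this factor is best possible, even if the utilities are Lipschitz and nondecreasing and each problem (3.3) has a unique solution.*

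### 4.2 Concave Utility Functions

A nonnegative concave utility has returns to scale at most $1$, so Theorem 2 gives the factor $k$. Concavity lowers this by exactly one.

**Theorem 3.** *Suppose that the utilities are concave, and let $x$ be an equilibrium allocation. Suppose that each activity whose utility is not differentiable at $x_a$ uses at most $k\ge2$ resources. Then*
$$U^*-U(x)\le(k-2)\big(U(x)-U(0)\big).$$
*In particular, $x$ is optimal if $k=2$, and $U^*\le(k-1)U(x)$ if the utilities are nonnegative. The factor $k-1$ is attained with unique solutions to (3.3). It is approached by nonnegative, Lipschitz, strictly concave utilities with concave Lipschitz messages.*

At a boundary point, differentiability is understood relative to $\mathcal X_a$. The next example satisfies every hypothesis of Theorem 4 of Moallemi and Van Roy (2011), but not its conclusion.

**Example 2. (A Suboptimal Equilibrium)** *Two activities share three resources of unit capacity. For $0<\varepsilon<1/6$, let*
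$$u_1(y)=\min_r y_r-\varepsilon\|y-\mathbf 1\|_2^2,\qquad u_2(y)=2\min_r y_r-\varepsilon\|y\|_2^2 .$$
*These are Lipschitz and strictly concave. For each $r$, take the concave Lipschitz messages*
$$V_{1\to r}(s)=s+\varepsilon(2s-s^2),\quad V_{r\to1}(s)=0,\quad V_{2\to r}(s)=-\varepsilon s^2,\quad V_{r\to2}(s)=-s-\varepsilon s^2.$$
*In (3.1), activity 1 sets its other two coordinates to $1$. Activity 2 sets them to $0$, because their sum is at least $2\min_r y_r$. A resource gives all remaining capacity to activity 1 and none to activity 2. Substitution gives $HV=V$.*

*The unique solutions of (3.3) are $x_1=\mathbf 1$ and $x_2=0$, so $U(x)=1$. Giving everything to activity 2 yields $2-6\varepsilon>1$.*

Theorem 3 shows that the conclusion of global optimality is correct if each activity has a differentiable utility or uses at most two resources.

### 4.3 Messages Versus Prices

Suppose that prices $p\ge0$ support a feasible allocation $x$. That is, each $x_a$ maximizes $u_a(y)-\sum_r p_ry_r$, and $p_r=0$ whenever $r$ is not exhausted. Then $m_{ar}(s)=-n_{ar}(s)=p_r(s-x_{ar})$ is a certificate, so $x$ is an equilibrium allocation.

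For continuous concave utilities, every optimal allocation has supporting prices, and hence *some* equilibrium supports it. The additional equilibria come from the freedom to have $m+n<0$. In Example 2, activity 2 would pay at least one per unit to acquire a resource, while activity 1 would receive nothing for releasing it. Theorems 2 and 3 bound the loss that such a spread can cause.

## 5. Network Rate Control

In inelastic rate control, the resources are links and the activities are users. User $a$ has a demand $w_a>0$, a value $z_a>0$, and the utility
$$u_a(y)=z_a\,\mathbb I\{y_r\ge w_a\text{ for all }r\in\mathcal R(a)\}.$$
This is the application studied numerically by Moallemi and Van Roy (2011). Here $\sigma_a(x)$ can be infinite, so a different argument is needed.

**Theorem 4.** *Suppose that each route has at most $k\ge2$ links, and that $w_a\le\rho\,w_{a'}$ whenever $a$ and $a'$ share a link. Every equilibrium allocation $x$ satisfies $U^*\le\Lambda\,U(x)$, where*
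$$\Lambda=\begin{cases}k-1&\text{if }\rho=1,\\ 2k-1&\text{if }1<\rho\le2,\\ (k-1)\lceil\rho\rceil&\text{if }\rho>2.\end{cases}$$
*For every $k$ and $\rho$, this factor is best possible, even if no user is indifferent in (3.3) between being served and not being served.*

Thus any inequality of demands, however slight, more than doubles the worst-case ratio. The reason is that a slightly larger user must displace two smaller ones, although many such users together displace only about one each.

## Appendix A. Equilibrium Allocations

**Proof of Lemma 1.** Let $x_a$ solve (3.3), and put $B_{ar}=V_{a\to r}+V_{r\to a}$. Up to a constant, $B_{ar}(s)$ is the maximum in (3.3) subject to $y_r=s$. Hence $x_{ar}$ is the unique maximizer of $B_{ar}$.

Up to a constant, $B_{ar}(s)$ is also the maximum in (3.4) subject to $\xi_a=s$. Taking $s=x_{ar}$ gives a solution $\xi$ of (3.4). Each coordinate $\xi_{a'}$ must then maximize $B_{a'r}$, so $\xi=x_r$. ∎

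**Proof of Theorem 1.** *(i) implies (ii).* Start (3.2) at the supporting equilibrium.

*(ii) implies (iii).* Let $(m^t,n^t)$ be the centered iterates. The oscillation (supremum minus infimum) of $(FV)_{a\to r}$ is at most that of $u_a$. The oscillation of $(FV)_{r\to a}$ is at most the sum of those of the messages $V_{a'\to r}$. Hence $(m^t,n^t)$ is uniformly bounded.

When $V^t$ supports $x$, the suprema in (3.1) at $s=x_{ar}$ are attained at $x_a$ and $x_r$. The centered form of $HV^t$ is then $(Pn^t,Qm^t)$. For large $t$, therefore,
$$m^{t+1}=(1-\gamma)m^t+\gamma Pn^t,\qquad n^{t+1}=(1-\gamma)n^t+\gamma Qm^t,\qquad Pn^t+n^t\le0,$$
where the last inequality restates the optimality of $x_a$ in (3.3).

Let $\bar m=\liminf m^t$ and $n=\liminf n^t$, pointwise. Since $\liminf Pn^t\ge Pn$ and $\liminf Qm^t\ge Q\bar m$, we obtain
$$\bar m\ge Pn,\qquad n\ge Q\bar m,\qquad Pn+n\le0.$$
Put $m=Pn$. Then $n\ge Qm$ by monotonicity. Choosing $y=x_a$ gives $m_{ar}(x_{ar})\ge0$, and $m+n\le0$ gives the reverse inequality. So $(m,n)$ is a certificate.

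*(iii) implies (iv).* A copy $e$ of the edge $(a,r)$ separates its tree into an activity side and a resource side. Let $m^*_{ar}(s)$ be the supremum of the gain on the activity side, when $e$ carries $s$, finitely many edges on that side change, and the capacities on that side are respected. Define $n^*_{ar}(s)$ in the same way for the resource side. Neither depends on the choice of $e$.

Every certificate satisfies $m^*\le m$ and $n^*\le n$. To see this, bound the gain of a given change by induction on the depth of its deepest changed edge. If no edge changes, including $e$, then the gain and the value of the certificate are both zero. Otherwise, apply the induction hypothesis to the branches below the root, and apply $m\ge Pn$ or $n\ge Qm$ at the root.

Now split a finite reallocation of one tree at any edge, and let $s$ be the quantity on that edge. Its gain is at most $m_{ar}(s)+n_{ar}(s)\le0$.

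*(iv) implies (i).* The functions $m^*$ and $n^*$ are bounded below. On the activity side we may change only $e$, and on the resource side we may set the other edges at the root to zero. Joining changes on the two sides gives $m^*+n^*\le0$, so both functions are bounded. Both are nonnegative at $x_{ar}$, and therefore vanish there.

The branches below a root can be optimized independently, so $m^*=Pn^*$ and $n^*=Qm^*$. Thus $(m^*,n^*)$ is a certificate, and it is the least one by the previous step. Set
$$V^*_{a\to r}=m^*_{ar}-m^*_{ar}(0),\qquad V^*_{r\to a}=n^*_{ar}-n^*_{ar}(0).$$
Then $FV^*$ and $V^*$ differ by constants, so $HV^*=V^*$. The inequalities $Pn^*+n^*\le0$ and $Qm^*+m^*\le0$ say that $x$ solves (3.3) and (3.4).

*Regularity.* A convex combination of two finite changes is a finite change, so concave utilities give concave $m^*$ and $n^*$. If the utilities are $L$-Lipschitz in each coordinate, then so is $m^*=Pn^*$. The function $n^*=Qm^*$ is nonincreasing. An increase of $\delta$ in its argument can be accommodated by lowering the other coordinates of $\xi$ by at most $\delta$ in total. Hence $n^*$ is also $L$-Lipschitz. ∎

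For any certificate, any $y\in\mathcal X_a$, and any $\xi\in\mathcal Z_r$, Definition 2 gives
$$u_a(y)-u_a(x_a)+\sum_r n_{ar}(y_r)\le\min_r\,(m_{ar}+n_{ar})(y_r),\tag{A.1}$$
$$\sum_a m_{ar}(\xi_a)\le\min_a\,(m_{ar}+n_{ar})(\xi_a)\le0.\tag{A.2}$$

**Proof of Corollary 1.** For $e=(a,r)$, let $\beta_e=(m_{ar}+n_{ar})(y_{ar})\le0$. This vanishes on unchanged edges. Summing (A.1) and (A.2) over all vertices $v$ gives
$$U(y)-U(x)+\sum_e\beta_e\le\sum_v\min_{e\ni v}\beta_e .$$
Since each component has at most one cycle, the changed edges can be assigned to distinct endpoints. The right side is therefore at most $\sum_e\beta_e$. ∎

The next lemma is used in all of the upper bounds.

**Lemma 2.** *Let $(m,n)$ be a certificate for $x$.*

*(a) If $s\le x_{ar}$, then $n_{ar}(s)\ge0$.*

*(b) If $|\mathcal R(a)|\le k$, then for every $y\in\mathcal X_a$,*
$$k\big(u_a(y)-u_a(x_a)\big)\le\sum_r\big[m_{ar}(y_r)-(k-1)\,n_{ar}(y_r)\big].$$

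**Proof.** For (a), use $n\ge Qm$, leaving the other coordinates of $x_r$ unchanged. For (b), the minimum in (A.1) is taken over at most $k$ nonpositive numbers, so it is at most their sum divided by $k$. ∎

## Appendix B. Upper Bounds in Theorems 2 and 3

Let $(m,n)$ be the least certificate for $x$, and let $y$ be feasible. Write $\sigma_a=\sigma_a(x)$. This is nonnegative by Theorem 1(iv), since shrinking one bundle is a finite reallocation. Put
$$M_r=\sum_a m_{ar}(y_{ar}),\qquad N_r=\sum_a n_{ar}(y_{ar}).$$
If each activity uses at most $k$ resources, then Lemma 2(b) gives
$$k\big(U(y)-U(x)\big)\le\sum_r\big[M_r-(k-1)N_r\big].\tag{B.1}$$

**Proof of the bounds in Theorem 2.** We may assume that every $\sigma_a$ is finite. Apply $m\ge Pn$ to the bundle $(1-t)x_a$. By Lemma 2(a),
$$m_{ar}\big((1-t)x_{ar}\big)\ge u_a\big((1-t)x_a\big)-u_a(x_a)\ge-t\sigma_a,\qquad 0\le t\le 1.$$

Fix an edge $(a,r)$ and let $t=y_{ar}/b_r$. It is feasible to give $y_{ar}$ to $a$ and $(1-t)x_{a'r}$ to each $a'\ne a$. Hence $n\ge Qm$ yields
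$$n_{ar}(y_{ar})\ge-\frac{y_{ar}}{b_r}\sum_{a'\in\mathcal A(r)}\sigma_{a'}.$$
Sum over $a$, using $\sum_a y_{ar}\le b_r$, and then over $r$. This gives
$$-\sum_r N_r\le k\sum_a\sigma_a.\tag{B.2}$$

By (A.2), $M_r\le0$. The first bound now follows from (B.1) and (B.2). For the second, $(1-t)^\theta\ge1-\theta t$ implies $\sigma_a\le\theta u_a(x_a)$. ∎

**Proof of the bounds in Theorem 3.** Suppose first that every activity uses at most $k$ resources. By Theorem 1, each $m_{ar}$ is concave. We claim that
$$M_r\le N_r.\tag{B.3}$$

Fix $r$ and suppress it from the notation. Add a dummy index $0$ that holds the unused capacity, with $m_0=n_0=0$. For every $\xi\ge0$ whose coordinates sum to $b_r$, and every index $i$,
$$n_i(\xi_i)\ge\sum_{j\ne i}m_j(\xi_j).$$
For an activity this is $n\ge Qm$, and for the dummy it is (A.2).

Let $d_i=y_i-x_i$, and let $D$ be the sum of the positive $d_i$. The negative $d_i$ sum to $-D$. If $D=0$, both sides of (B.3) vanish. Otherwise, take any $i$ with $d_i\ne0$. Set $\xi_i=y_i$, set $\xi_j=x_j+(|d_i|/D)d_j$ when $d_id_j<0$, and set $\xi_j=x_j$ for the remaining indices. This vector is nonnegative and sums to $b_r$. Since $m_j$ is concave and vanishes at $x_j$,
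$$n_i(y_i)\ge\frac{|d_i|}{D}\sum_{j:\ d_id_j<0}m_j(y_j).$$
Summing over $i$ proves (B.3).

Concavity also gives $\sigma_a=u_a(x_a)-u_a(0)$. By (B.1), (B.3), and (B.2),
$$k\big(U(y)-U(x)\big)\le-(k-2)\sum_rN_r\le k(k-2)\big(U(x)-U(0)\big).$$

Now allow activities with more than $k$ resources whose utilities are differentiable at $x_a$. If such a utility has gradient $g$ there, split the activity into one activity for each $r\in\mathcal R(a)$, with utility $s\mapsto g_rs$. Let $\hat U$ be the new objective. The trees of the new unrolled system are obtained by cutting the old trees at the copies of the split activities.

Suppose that a finite reallocation of one new tree had gain $G>0$. Multiply all of its changes by a small $t>0$ and apply them to the old tree. By concavity and differentiability, the gain is at least $tG+o(t)>0$, contradicting Theorem 1(iv). Thus $x$ is an equilibrium allocation of the new system, to which the first part of the proof applies.

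Finally, concavity gives $U(y)-U(x)\le\hat U(y)-\hat U(x)$ for every feasible $y$. At $y=0$, this reads $\hat U(x)-\hat U(0)\le U(x)-U(0)$. The bound for $U$ follows. ∎

## Appendix C. Upper Bound in Theorem 4

Let $I$ be the set of users served by $x$. We may assume that $x_{ar}=w_a\mathbb I\{a\in I\}$. Indeed, call this trimmed allocation $x'\le x$, and take a finite reallocation of $x'$. Keep its quantities on all edges at the finitely many links that it touches, and use $x$ elsewhere. The result is a finite reallocation of $x$ with at least the same gain. So $x'$ also satisfies Theorem 1(iv).

Let $J$ be the set of users served by an optimal allocation. Call the users in $J\setminus I$ *entrants* and those in $I\setminus J$ *leavers*. Given a certificate for $x$, define, for entrants $i$ and leavers $j$,
$$v_{ir}=m_{ir}(w_i),\qquad p_{ir}=-n_{ir}(w_i),\qquad c_{jr}=-m_{jr}(0),\qquad q_{jr}=n_{jr}(0).$$
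Lemma 2(a) and $m+n\le0$ give $c_{jr}\ge q_{jr}\ge0$. Lemma 2(b) gives
$$kz_i\le\sum_r\big[v_{ir}+(k-1)p_{ir}\big],\qquad kz_j\ge\sum_r\big[c_{jr}+(k-1)q_{jr}\big].$$
Since $\Lambda\ge1$, it suffices to prove at each link, with $r$ suppressed, that
$$\sum_i\big[v_i+(k-1)p_i\big]\le\Lambda\sum_j\big[c_j+(k-1)q_j\big].\tag{C.1}$$

Let $f$ be the capacity of the link that $x$ leaves free. Write $w(S)$, $c(S)$, and $v(T)$ for sums over sets of users. For a set $S$ of leavers and a set $T$ of entrants, the following hold.

(a) If $w_i\le f+w(S)$, then $p_i\le c(S)$.

(b) If $w(T)\le f+w(S)$, then $v(T)\le c(S)$.

(c) If $w_i\le w_j$, then $v_i\le q_j$.

In each case, replacing the named leavers by the named entrants is feasible on this link. Then (a) and (c) follow from $n\ge Qm$, at $i$ and at $j$ respectively, and (b) follows from (A.2).

*An arrangement of the users.* Represent each user by an interval of length equal to its demand, closed on the left and open on the right. Lay the leavers end to end from $0$ in nonincreasing order of demand, followed by a free interval of length $f$. Separately, lay the entrants end to end from $0$ in nondecreasing order of demand. Since $J$ can be served, the second row is no longer than the first.

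A leaver *hosts* an entrant if its interval contains the entrant's left endpoint. Let $\kappa=\lceil\rho\rceil$. These endpoints are at least $w_j/\rho$ apart, so leaver $j$ hosts at most $\kappa$ entrants.

Call an entrant $i$ *small* if it has a host $j$ with $w_i\le w_j$. By the two orderings, the small entrants form an initial segment. By (a) and (c), a small entrant with host $j$ satisfies
$$v_i+(k-1)p_i\le q_j+(k-1)c_j.\tag{C.2}$$
Let $T$ be the set of the other entrants.

*Case 1: no member of $T$ has a host.* This always holds when $\rho=1$. Here $w(T)\le f$, so (a) and (b) with $S=\emptyset$ show that $T$ contributes at most zero to (C.1). By (C.2), the small entrants contribute at most $\kappa\sum_j[q_j+(k-1)c_j]$. Since $(k-1)\kappa\le\Lambda$, this proves (C.1).

*Case 2: the first member of $T$ has a host $h$.* Every member of $T$ then has demand greater than $w_h$, so $\rho>1$ and $\kappa\ge2$. If $h$ hosts a small entrant, move the last such entrant to the end of the row, close the gap, and regard it as a member of $T$. Whether or not this move is made, $h$ now hosts at most $\kappa-2$ entrants outside $T$, and later leavers host none.

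Let $S$ consist of $h$ and all later leavers. The intervals of $T$ start within the interval of $h$, so (b) gives $v(T)\le c(S)$.

Consecutive left endpoints in $T$ are more than $w_h$ apart. Therefore $h$ meets one interval of $T$, and each later leaver meets at most two. Apply (a) to each $i\in T$, using the leavers whose intervals it meets. This gives
$$\sum_{i\in T}p_i\le c_h+2\,c(S\setminus\{h\}).$$

Combine these bounds with (C.2) for the entrants outside $T$. The left side of (C.1) is then at most a linear combination of the $c_j$ and $q_j$, in which the coefficient of $c_j$ is at most
$$\begin{cases}(k-1)\kappa&\text{if }j\text{ precedes }h,\\ 1+(k-1)(\kappa-1)&\text{if }j=h,\\ 2k-1&\text{if }j\text{ follows }h.\end{cases}$$
The coefficient of $q_j$ is at most $\kappa$. All of these are at most $\max\{(k-1)\kappa,\,2k-1\}=\Lambda$, which proves (C.1). ∎

## Appendix D. Lower Bounds

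In each example there are $k$ resources with a common capacity $b$, and every activity uses all of them. We exhibit a certificate $(m,n)$ and use the equilibrium $V^*$ of Theorem 1. Since $n^*\le n$, inequality (A.1) shows that a bundle $y$ is strictly worse than $x_a$ in (3.3) whenever $(m_{ar}+n_{ar})(y_r)<0$ for some $r$. In these examples the messages of $V^*$ are Lipschitz or take finitely many values, so the suprema in (3.1) are attained.

**Lemma 3.** *Suppose that an incumbent has utility $\varphi(\min_r y_r)$, where $\varphi$ is nondecreasing and $\varphi(b)=1$. Put $c(s)=1-\varphi(b-s)$. Suppose that every other activity has utility $\psi(\min_r y_r)$, where $0\le\psi\le(k-1)c$. Then the allocation that gives everything to the incumbent has value $1$ and has the certificate*
$$(m,n)=(\varphi-1,\,0)\ \text{ for the incumbent},\qquad (m,n)=(0,\,-c)\ \text{ for the others}.$$

**Proof.** We have $c(0)=\psi(0)=0$. The functions vanish at the allocation, and $m+n\le0$. Since $\varphi$ is nondecreasing, $n=Qm$ on all edges, and $m\ge Pn$ for the incumbent. For any other activity, $m\ge Pn$ holds because $c$ is nondecreasing:
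$$\psi(\min y)-\sum_{r'\ne r}c(y_{r'})\le\psi(\min y)-(k-1)\,c(\min y)\le0.\qquad∎$$

If $\varphi<1$ on $[0,b)$, then $m+n<0$ away from the allocation. Each problem (3.3) then has a unique solution.

**Sharpness in Theorem 2.** Let $b=1$ and $0<\eta<1$, and take
$$\varphi(s)=\max\big\{s^\theta,\ (1-\eta)\min(1,s/\eta)\big\}.$$
Let there be $N$ other activities, and put $\delta=(1-\eta)/N$. Choose $N$ so large that $(1-\delta)^\theta\ge1-\eta$. Then $c(s)=1-(1-s)^\theta$ on $[0,\delta]$, so $c$ is concave there. Since $c$ is also nondecreasing, Lemma 3 applies with
$$\psi(s)=(k-1)\,c(\delta)\min(1,s/\delta).$$
All utilities are nonnegative, Lipschitz, and nondecreasing, and have returns to scale at most $\theta$. Also, $\varphi<1$ on $[0,1)$.

Now give $\eta$ of each resource to the incumbent and $\delta$ to each other activity. This shows that
$$U^*\ge(1-\eta)\Big(1+(k-1)\frac{c(\delta)}{\delta}\Big).$$
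As $N\to\infty$ and then $\eta\to0$, the right side tends to $1+(k-1)\theta$. ∎

**Sharpness in Theorem 3.** Apply Lemma 3 with $b=1$, $\varphi(s)=s$, and one other activity with $\psi(s)=(k-1)s$. Then $U(x)=1$ and $U^*=k-1$.

For strict concavity, add $\varepsilon(k-\|y-x_a\|_2^2)$ to each $u_a$. This term is nonnegative and cannot increase $Pn$, so the certificate remains valid. By Theorem 1, the messages of $V^*$ are concave and Lipschitz. The ratio tends to $k-1$ as $\varepsilon\to0$. ∎

**Sharpness in Theorem 4.** First let $b=\kappa=\lceil\rho\rceil$. Take an incumbent with demand $\rho$ and value $1$, and $\kappa$ other users with demand $1$ and value $k-1$. Here $c(s)=\mathbb I\{s>\kappa-\rho\}$ and $\kappa-\rho<1$, so Lemma 3 applies. Serving the other users yields $(k-1)\kappa$. This settles the cases $\rho=1$ and $\rho>2$.

For $1<\rho\le2$, choose an integer $N$ with $1+1/N\le\rho$, and let $b=N(N+1)$. Take $N+1$ incumbents with demand $N$ and value $1$, and $N$ entrants with demand $N+1$ and value $2k-1$. Let $x$ serve the incumbents. Define
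$$
\begin{aligned}
m(s)&=-\mathbb I\{s<N\},& n(s)&=0 &&\text{for incumbents},\\
m(s)&=\mathbb I\{s\ge N+1\},& n(s)&=-2\,\mathbb I\{s\ge N+1\} &&\text{for entrants}.
\end{aligned}
$$
These functions vanish at $x$ and satisfy $m+n\le0$. The inequality $m\ge Pn$ is immediate for incumbents. For entrants, it follows from $2k-1-2(k-1)=1$.

To check $n\ge Qm$, take $\xi\in\mathcal Z_r$. Let $\alpha$ count the entrants whose demand it meets, and let $\beta$ count the incumbents whose demand it does not meet. Feasibility gives $\alpha(N+1)\le\beta N$. Hence $\sum_a m_a(\xi_a)=\alpha-\beta\le-1$, unless $\alpha=\beta=0$. On the other hand, $(m_a+n_a)(\xi_a)$ is $-1$ for the users just counted and $0$ for the rest. So $\sum_{a'}m_{a'}(\xi_{a'})\le(m_a+n_a)(\xi_a)$ for every $a$, as required.

Serving the entrants gives
$$\frac{U^*}{U(x)}\ge(2k-1)\frac{N}{N+1},$$
which tends to $2k-1$. In both constructions, a bundle that changes whether a user is served has $m+n=-1$ on some edge. Hence no user is indifferent. ∎
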